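# The breakdown point of multivariate generalized S-estimators: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Roelant, Van Aelst and Croux gave a formula for the finite-sample breakdown point of multivariate generalized S-estimators when the differences of the observations are in general position. We give a short, self-contained proof of this formula under their assumptions, apart from two boundary cases. Nonexistence of the estimate is counted as breakdown. Neither boundary case can be dropped, because in each the formula can be wrong by one observation. The proof merges the slope and the scatter into one matrix and then counts pairs. It gives lower and upper bounds that also cover the boundary cases, and that coincide almost surely for data with a density.

*Key words:* Breakdown point, general position, multivariate regression, robustness.

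## 1 Introduction

In this paper we revisit the breakdown point of generalized S-estimators (GS-estimators) in the multivariate regression model

$$y=\alpha+\mathcal B^Tu+\epsilon ,$$

with $p\ge0$ predictors, $q\ge1$ responses and error scatter matrix $\Sigma$. A GS-estimator is an S-estimator computed from the pairwise differences of the residuals, so the intercept $\alpha$ plays no role. The case $p=0$ is the estimation of scatter without a location.

S-estimators are due to Rousseeuw and Yohai (1984). Their breakdown point was studied by Davies (1987) and Lopuhaä and Rousseeuw (1991) for location and scatter, and by Van Aelst and Willems (2005) for multivariate regression. Later results cover MM-estimators (Kudraszow and Maronna 2011) and structured covariance matrices (Lopuhaä, Gares and Ruiz-Gazen 2022). GS-estimators were proposed by Croux, Rousseeuw and Hössjer (1994) for one response, and by Roelant, Van Aelst and Croux (2008) for several. Theorem 1 of the latter report gives their breakdown point. Its proof, the only one we know, takes several pages. It works with cylinders, distinguishes two configurations of the outliers, and bounds the eigenvalues and the slope in turn.

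We work instead with the single matrix $A=C^{-1/2}(-B^T,I_q)$, where $B$ and $C$ are the candidate slope and scatter. To exclude breakdown it is then enough to bound $A$ on one basis of $\mathbb R^{p+q}$ and to exhibit one fixed competitor. To cause breakdown we put the outliers on a hyperplane or on a line through an observation. No earlier breakdown result is used.

Several ingredients are borrowed. The triangle inequality for two observations close to the same outlier, the comparison with a fixed competitor, and the exact fit construction all occur in Roelant et al. (2008). Measuring degeneracy by the number of points on a hyperplane follows Van Aelst and Willems (2005). Dividing the slope by the scale is a familiar device (Olsen 1978), as is describing an ellipsoid by a linear map (Boyd and Vandenberghe 2004).

The formula of Roelant et al. cannot be proved exactly as printed, since it is false in some boundary cases. We prove it outside two explicit exceptions, and we show that its error never exceeds one observation.

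Section 2 states the results. Section 3 contains the counterexamples and Section 4 concludes. The proof is given in the Appendix.

## 2 Definition and breakdown point

Put $d=p+q$ and write the data as $\mathcal Z_n=\{z_1,\dots,z_n\}$, with $z_i=(u_i^T,y_i^T)^T\in\mathbb R^d$. The loss $\rho$ is continuous, vanishes at $0$, is strictly increasing on $[0,c]$ and is constant on $[c,\infty)$. Fix $0<k<\sup\rho$ and set

$$r=k/\sup\rho,\qquad h=(1-r)\binom n2 .$$

**Definition 1** *A GS-estimate $(\widehat{\mathcal B}_n,\widehat\Sigma_n)$ is a minimizer of $|C|$, over $B\in\mathbb R^{p\times q}$ and positive definite symmetric $C\in\mathbb R^{q\times q}$, subject to*

$$\sum_{i<j}\rho\big(\|C^{-1/2}(y_i-y_j-B^T(u_i-u_j))\|\big)=\binom n2k. \tag{1}$$

The breakdown point $\epsilon_n^*$ is the smallest fraction of observations whose replacement makes the estimator break down (Donoho and Huber 1983). For the slope, breakdown means that $\widehat{\mathcal B}_n$ is unbounded over the contaminated samples. For the scatter, it means that $\widehat\Sigma_n$ or $\widehat\Sigma_n^{-1}$ is unbounded. A sample without a minimizer counts as breakdown of both, just as Roelant et al. count a fit with zero determinant. If there are several minimizers, any one may be chosen.

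The *differences* of a sample are the vectors $z_i-z_j$, counted once for each pair $i<j$. Hyperplanes pass through the origin. (Allowing affine hyperplanes would only strengthen the next condition.)

**Condition 1** *Every hyperplane of $\mathbb R^d$ contains fewer than $\binom{d+1}2$ differences of $\mathcal Z_n$.*

Define the *excess* $e$ by letting $\binom d2+e$ be the largest number of differences in one hyperplane. The differences of any $d$ observations lie in a hyperplane, so $e\ge0$. Condition 1 says exactly that $e\le d-1$. For data with a density, $e=0$ almost surely (see Section 3).

Let $x=\tfrac12+\tfrac12\sqrt{1+(1-r)(4n^2-4n)}$, so that $x(x-1)/2=h$. Put

$$m_1=\lceil n-x\rceil,\qquad m_2=\lceil x-d\rceil .$$

Roelant et al. assume Condition 1 and $h\ge\binom{d+1}2$, and they assert that

$$\epsilon_n^*(\widehat{\mathcal B}_n,\mathcal Z_n)=\epsilon_n^*(\widehat\Sigma_n,\mathcal Z_n)=\frac1n\min(m_1,m_2). \tag{2}$$

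Here $m_1$ is the smallest $m$ with $\binom{n-m}2\le h$, and $m_2=\mu(h)$, where

$$\mu(s)=\min\Big\{m\ge0:\binom{m+d}2\ge s\Big\}.$$

The number of differences needed for an exact fit turns out to be

$$g=\lceil h\rceil\quad\text{if }q=1,\qquad\qquad g=\lfloor h\rfloor+1\quad\text{if }q\ge2 .$$

Thus $g-1\le h\le g$, and $g-1=h$ is possible only for $q\ge2$.

**Theorem 1** *Suppose that $\mathcal Z_n$ satisfies Condition 1 and that $h\ge\binom{d+1}2$. Let $T_n$ be $\widehat\Sigma_n$ or, if $p\ge1$, $\widehat{\mathcal B}_n$. Then*

$$\min\big(m_1,\mu(g-e)\big)\ \le\ n\,\epsilon_n^*(T_n,\mathcal Z_n)\ \le\ \min\big(m_1,\mu(g)\big).$$

**Corollary 1** *Under the same assumptions, formula (2) holds unless one of the following occurs:*

- *(E1) $m_2\le m_1$ and $\binom{m_2+d-1}2+e\ge g$;*
- *(E2) $m_2<m_1$, $q\ge2$ and $\binom{m_2+d}2=h$.*

*The error in (2) is always at most $1/n$. If $e=0$, then (E1) cannot occur, and in case (E2) the breakdown point is $(m_2+1)/n$.*

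In particular, the limit $\min(1-\sqrt{1-r},\sqrt{1-r})$ found by Roelant et al. is correct. Their choice of $r$ for maximal breakdown corresponds to $x=(n+d)/2$. It has $m_1=m_2$, and for $e=0$ it gives $\epsilon_n^*=\lceil(n-d)/2\rceil/n$.

The convention on nonexistence is needed only for the upper bound $\mu(g)$. There the infimum of $|C|$ is zero. If $q\ge2$ and $p\ge1$, this infimum is also approached with arbitrarily large slopes, which is the sense in which Roelant et al. obtain breakdown of the slope. If $q=1$, the exact fit has a finite slope, and the bound $\mu(g)$ for $\widehat{\mathcal B}_n$ rests on the convention.

## 3 Examples

The examples show that both exceptions are needed. They are not used in the proof.

*Two parallel chords*

Take $p=q=1$, $n=6$, $r=3/4$, and the points $(s,s^2)$ with $s=0,1,2,3,7,15$. The chord through the points with parameters $s$ and $s'$ has slope $s+s'$, and the only coincidence is $0+3=1+2$. So Condition 1 holds with $e=1$. We have $h=15/4$, $m_1=3$ and $m_2=2$, and (2) gives $2/6$.

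Now replace the last point by $(1,3+\delta)$, with $\delta>0$ small. The new sample still satisfies Condition 1, so its estimate exists by Theorem 1. For $B=3$ the residuals are $0,-2,-2,0,28,\delta$. Choose $\tau>0$ with $\rho(\tau)=\frac18\sup\rho$. At $C=\delta^2/\tau^2$ the left side of (1) is at most $(11+\frac28)\sup\rho=15k$. By the reformulation at the start of the Appendix, $\widehat\Sigma_n\le\delta^2/\tau^2$.

Thus one outlier makes the scatter implode, along samples at which it is well defined. This is case (E1). The original proof passes from "more than $\binom d2$ differences" to "not in one hyperplane", and that step requires $e=0$.

*Data with a density*

View the pairs whose differences lie in a given hyperplane as the edges of a graph. A graph with more than $\binom d2$ edges contains a forest with $d$ edges. The differences along a forest can be prescribed freely, so their determinant is a nonzero polynomial in the data. If the data have a joint density, then almost surely none of these determinants vanishes, and hence $e=0$.

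By Corollary 1, formula (2) therefore fails almost surely whenever (E2) holds. For instance, take $p=0$, $q=2$, $n=6$ and $r=4/5$. Then $h=3$, $m_1=3$ and $m_2=1$. The formula gives $1/6$, while the breakdown point is $2/6$. In this case inequality (A.6) of the original proof asks a positive sum to be at most zero.

## 4 Conclusion

After slope and scatter are merged into one matrix, the breakdown point of a GS-estimator follows from counting pairs. Under the assumptions of Roelant et al., this proves their formula outside (E1) and (E2), and gives the exact value for all data with $e=0$. For data with $e>0$ that fall under (E1) or (E2), Theorem 1 may leave two adjacent values, and we do not decide between them in general.

## A Appendix

**Reformulation.** Consider $q\times d$ matrices $A=(A_u,A_y)$ whose last $q\times q$ block $A_y$ is invertible. Each one determines

$$B^T=-A_y^{-1}A_u,\qquad C=(A_y^TA_y)^{-1},$$

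and every pair $(B,C)$ arises in this way, from $A=C^{-1/2}(-B^T,I_q)$. Put $w=1-\rho/\sup\rho$. For a sample $z_1',\dots,z_n'$ define

$$W(A)=\sum_{i<j}w\big(\|A(z_i'-z_j')\|\big).$$

Definition 1 asks us to maximize $|\det A_y|$ subject to $W(A)=h$.

The solutions do not change if we allow $W(A)\ge h$. To see this, let $N_0$ be the number of zero differences. Matrices that annihilate no other difference are dense, and for them $W(sA)=N_0$ for all large $s$. If $N_0\ge h$, neither problem has a solution. If $N_0<h$, any $A$ with $W(A)>h$ can be perturbed and then scaled up to a matrix with $W=h$ and larger $|\det A_y|$. We call $A$ *feasible* if $W(A)\ge h$.

Call a pair *close* if $\|A(z_i'-z_j')\|<c$. We use three elementary facts.

- **(F1)** $W(A)$ is at most the number of close pairs. Equality holds only if $A$ annihilates the difference of every close pair.
- **(F2)** By Condition 1, any $d+1$ original observations are affinely independent. Since $\ker A$ has dimension $p$, the map $A$ is constant on at most $p+1$ of them.
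- **(F3)** For $K,\delta>0$ the set $\{A:\|A\|\le K,\ |\det A_y|\ge\delta^q\}$ is compact, and $B$, $C$, $C^{-1}$ and $A_y^{-1}$ are bounded on it. If all feasible matrices have norm at most $K$ and one has $|\det A_y|=\delta^q$, then solutions exist and all lie in this set.

A difference $z_i-z_j$ of the *original* sample is called *short* if $\|A(z_i-z_j)\|<2c$. Let $V$ be the span of the short differences. Note that $n\ge d+2$, because $\binom n2>h\ge\binom{d+1}2$.

**Lemma 1** *Under the assumptions of Theorem 1, let $A$ be feasible for a sample in which $m$ observations have been replaced.*

*(a) If $m<\mu(g-e)$, then $\dim V=d$.*

*(b) If $1\le m<\mu(g)$, then $\dim V\ge d-1$.*

**Proof of Lemma 1.** Let $G$ be the number of original differences in $V$, and let $a$ be the largest number of original observations in a translate of $V$. Two retained observations that are close to each other, or to the same outlier, have a short difference. Hence

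$$h\ \le\ W(A)\ \le\ \#\{\text{close pairs}\}\ \le\ G+ma+\binom m2. \tag{A.1}$$

If $\dim V<d$, then $G\le\binom d2+e$, and $a\le d$ by (F2).

(a) Suppose $\dim V<d$. The right side of (A.1) is then at most $\binom{m+d}2+e\le g-1\le h$, so equality holds throughout. This forces $q\ge2$. It also forces $m\ge1$, since $\binom d2+e<h$. Moreover, each outlier is close to $d$ retained observations, and by (F1) $A$ is constant on these. As $d>p+1$, this contradicts (F2).

(b) Suppose $\dim V\le d-2$. Take $a$ original observations in one translate of $V$, and one original observation outside it. The $a$ differences between the latter and the former lie, together with $V$, in a hyperplane. So $G+a<\binom{d+1}2$ by Condition 1. The right side of (A.1) is therefore less than

$$\binom{d+1}2+(m-1)d+\binom m2=\binom{m+d}2\le g-1\le h,$$

a contradiction. □

**Proof of Theorem 1.**

*Step 1: no breakdown if $m<\min(m_1,\mu(g-e))$.* By Lemma 1(a), every feasible $A$ satisfies $\|Ab\|<2c$ for all $b$ in some basis of original differences. There are finitely many such bases, so $\|A\|\le K$ with $K$ independent of the outliers.

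Since $\binom{n-m}2>h$, the retained pairs alone make $\delta(0,I_q)$ feasible for a small $\delta>0$, also independent of the outliers. By (F3), the estimates exist and do not break down.

*Step 2: breakdown if $m=\mu(g)$.* Here $m\le n-d$, because $g\le\binom n2$. The vectors $z_i-z_{d+1}$, $i\le d$, form a basis, whose coordinate hyperplanes intersect in $\{0\}$. So one of these hyperplanes does not contain $\{0\}\times\mathbb R^q$. It has an equation $\gamma^Tu+\eta^Ty=0$ with $\|\eta\|=1$, and it contains all differences among $d$ observations, one of which is $z_{d+1}$. Move $m$ other observations to $z_{d+1}$. The hyperplane now contains at least $\binom{m+d}2\ge g$ differences.

Take any $B$ with $B\eta=-\gamma$, and for $\delta,t>0$ put

$$A=(\delta I_q+t\eta\eta^T)(-B^T,I_q).$$

For $z=(u^T,y^T)^T$ in the hyperplane, $y-B^Tu$ is orthogonal to $\eta$. Hence $Az=\delta(y-B^Tu)$, whatever $t$ is. If $q=1$, this vector is zero and $W(A)\ge g\ge h$. If $q\ge2$, then $g>h$, so $W(A)\ge h$ for a small $\delta$ independent of $t$.

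Since $\det A_y=\delta^{q-1}(\delta+t)\to\infty$ as $t\to\infty$, the infimum of $|C|$ is zero and there is no minimizer. (For $q\ge2$ and $p\ge1$, the equation $B\eta=-\gamma$ also allows $B$ to be arbitrarily large.)

*Step 3: breakdown if $m=m_1<\mu(g)$.* Here $1\le m\le n-d-1$. For $v\in\mathbb R^d$ and $t\ge1$, replace the last $m$ observations by $z_1+ltv$, $l=1,\dots,m$. We claim that

$$\|Av\|<2c/t\qquad\text{for every feasible }A. \tag{A.2}$$

Suppose not. Then the images under $A$ of the points $z_1+ltv$, $0\le l\le m$, are at least $2c$ apart. No two of these points are close, and each of $z_2,\dots,z_{n-m}$ is close to at most one of them. Therefore

$$h\le W(A)\le\binom{n-m-1}2+(n-m-1)=\binom{n-m}2\le h .$$

By (F1), $A$ is constant on $z_2,\dots,z_{n-m}$, so (F2) gives $d\le n-m-1\le p+1$. This forces $q=1$ and $g=h=\binom{d+1}2$. Then $\mu(g)=1\le m$, a contradiction, and (A.2) follows.

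For the scatter, take $v=(0^T,y^T)^T$ with $\|y\|=1$. Then (A.2) says that $y^TC^{-1}y<4c^2/t^2$. The largest eigenvalue of any solution thus exceeds $t^2/(4c^2)$, and $t$ is arbitrary.

For the slope, take $v=(u^T,y^T)^T$ with $u\ne0$, outside the finitely many hyperplanes spanned by original differences. By Lemma 1(b) and (A.2), every feasible $A$ is bounded by $2c$ on a basis made of $v$ and $d-1$ original differences. So $\|A\|\le K$ with $K$ independent of $t$.

Choose $B_0$ with $B_0^Tu=y$. The matrix $\delta(-B_0^T,I_q)$ annihilates $v$, so it is feasible for a small $\delta$ independent of $t$. By (F3) and (A.2), solutions $\widehat A$ exist and satisfy

$$y-\widehat{\mathcal B}_n^Tu=\widehat A_y^{-1}\widehat Av\longrightarrow0\qquad(t\to\infty).$$

The allowed vectors $v$ are dense, so $\|y\|/\|u\|$ can be arbitrarily large. Hence the slope is unbounded.

Step 1 gives the lower bound, and Steps 2 and 3 give the upper bound. □

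**Proof of Corollary 1.** We have $\mu(g)=m_2$, except when $q\ge2$ and $\binom{m_2+d}2=h$, in which case $\mu(g)=m_2+1$. So the upper bound is at most $\min(m_1,m_2)$ outside (E2), and at most one more in case (E2).

Next, $\mu(g-e)\ge m_2$ unless $\binom{m_2+d-1}2+e\ge g$. Since $m_2\ge1$ and $e\le d-1$, we also have

$$\binom{m_2+d-2}2+e\le\binom{m_2+d-1}2<h\le g ,$$

so $\mu(g-e)\ge m_2-1$ always. The lower bound is thus at least $\min(m_1,m_2)$ outside (E1), and at most one less in case (E1).

If $e=0$, the last display excludes (E1), and the two bounds of Theorem 1 coincide. □
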